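# A Short Analysis of the Adaptive Perceptron for the Uniform Distribution on the Unit Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Schmalhofer (2020) that the adaptive perceptron learns homogeneous halfspaces in $\mathbb{R}^n$, with error at most $\epsilon$ and failure probability at most $\delta$, from

$$\mathcal{O}\left(\frac{n}{\epsilon}\left(\log\frac1\epsilon+\log\frac1\delta\right)\right)$$

uniform examples on the unit sphere. The proof consists of one identity in the plane, one potential function and Markov's inequality. With a second potential function, the same argument improves the bound to

$$\mathcal{O}\left(\frac{1}{\epsilon}\left(n+\log\frac1\delta\right)\right),$$

which is optimal by Long (1995).

**Keywords:** Halfspace learning, perceptron, random reflections, potential function

## 1. Introduction

For the uniform distribution on the unit sphere, the number of examples needed to $(\epsilon,\delta)$-learn a homogeneous halfspace is of order $(n+\log(1/\delta))/\epsilon$ (Long (1995, 2003)). Linear programming attains this bound, see Balcan and Long (2013). Perceptron-like algorithms spend only $\mathcal O(n)$ operations per example, but the guarantees of Baum (1990) and Servedio (1999) require many more examples. Schmalhofer (2020) showed that ADAPTIVEPERCEPTRON, which reflects its weight vector at each counterexample, loses at most logarithmic factors. Table 1 lists these bounds.

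The reflection update goes back to Motzkin and Schoenberg (1954) and was used for learning by Blum et al. (1998). Dasgupta et al. (2009) proved that, for uniform examples, it reaches error $\epsilon$ after $\mathcal O(n(\log(1/\epsilon)+\log(1/\delta)))$ mistakes. Both they and Schmalhofer study the expected progress *per counterexample*. Dasgupta et al. bound it through estimates for the measure of spherical bands. Schmalhofer computes it by a conditional Gaussian integral and continues with Taylor estimates and Jensen's inequality. Either route needs a second stage to show that enough counterexamples occur, for which Schmalhofer uses a Chernoff bound and a union bound. Yan and Zhang (2017) analyze a noise-tolerant variant using epochs and martingale concentration.

In this paper we study the progress *per example*, and we measure it toward a small cap around the target rather than toward the target itself. The resulting potential shrinks in expectation by the factor $1-\epsilon/n$, whatever the current hypothesis is. Hence we neither condition on counterexamples nor count them. Apart from rotational symmetry, the proof of Schmalhofer's theorem uses only one fact about the sphere: each squared coordinate has mean $1/n$.

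**Table 1:** Sample bounds for the uniform distribution on the unit sphere.

| article | algorithm | sample complexity |
|---|---|---|
| Long (1995) | any | $\Omega\left(\frac1\epsilon\left(n+\log\frac1\delta\right)\right)$ |
| Long (2003) | any consistent halfspace | $\mathcal O\left(\frac1\epsilon\left(n+\log\frac1\delta\right)\right)$ |
| Baum (1990) | perceptron | $\tilde{\mathcal O}(n/\epsilon^3)$ |
| Servedio (1999) | averaging | $\tilde{\mathcal O}(n/\epsilon^2)$ |
| Schmalhofer (2020), reproved as Theorem 2 | ADAPTIVEPERCEPTRON | $\mathcal O\left(\frac n\epsilon\left(\log\frac1\epsilon+\log\frac1\delta\right)\right)$ |
| Theorem 4 | ADAPTIVEPERCEPTRON | $\mathcal O\left(\frac1\epsilon\left(n+\log\frac1\delta\right)\right)$ |

Several ingredients have precedents outside learning theory. Burchard (2011) studies the same Markov chain under the name *random compressions*. She derives its transition law in planar polar coordinates and notes that a randomly reflected point of the circle is uniform. Our Lemma 3 is a probabilistic reading of the identity in her calculation. Her upper bound on the expected error has a constant exponential in $n$, and she remarks on the limit law for fixed $n$. For a Euclidean analogue, Fortier (2012, Lemma 4 and Theorem 2) uses the geometric decay of the mass beyond a threshold radius and the constant drift of the reciprocal distance. These ideas are akin to our two potentials. Applying Markov's inequality to a contracting potential is standard, see Hajek (1982) and Doerr and Goldberg (2010).

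Section 2 fixes notation and Section 3 recalls the algorithm. Schmalhofer's theorem is proved from scratch in Sections 4.1 and 4.2. Section 4.3, which that proof does not need, gives the optimal bound. We are not aware of an earlier proof of that bound for this algorithm. Section 5 closes with open problems.

## 2. Preliminaries

Let $n\ge2$ and let $S^{n-1}$ be the unit sphere in $\mathbb R^n$. A vector $\boldsymbol w\in S^{n-1}$ defines the *homogeneous halfspace* $f_{\boldsymbol w}(\boldsymbol x)=\operatorname{sign}\langle\boldsymbol w,\boldsymbol x\rangle\in\{-1,1\}$, with either convention for $\operatorname{sign}0$. The *target* $\boldsymbol w^*\in S^{n-1}$ is fixed and unknown. The learner receives *labeled examples* $(\boldsymbol x_t,b_t)$, where the $\boldsymbol x_t$ are independent and uniform on $S^{n-1}$ and $b_t=f_{\boldsymbol w^*}(\boldsymbol x_t)$.

A point $\boldsymbol x$ with $f_{\boldsymbol w}(\boldsymbol x)\ne f_{\boldsymbol w^*}(\boldsymbol x)$ is a *counterexample* to $\boldsymbol w$, and the *error* of $\boldsymbol w$ is the probability of drawing one. Write $\beta\in[0,\pi]$ for the angle between $\boldsymbol w$ and $\boldsymbol w^*$. The counterexamples form two wedges of angle $\beta$, so

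$$\operatorname{err}(\boldsymbol w)=\beta/\pi. \tag{1}$$

We write $z_+:=\max\{z,0\}$. Since the sine is concave on $[0,\pi]$ and vanishes at zero,

$$\sin(\lambda z)\ge\lambda\sin z\qquad\text{for }\lambda\in[0,1],\ z\in[0,\pi]. \tag{2}$$

## 3. Adaptive Perceptron – The Algorithm

We analyze the algorithm of Schmalhofer (2020) without changes. It uses $\mathcal O(ns)$ arithmetic operations on $s$ examples.

> **Algorithm 1:** ADAPTIVEPERCEPTRON
>
> **Input:** labeled examples $(\boldsymbol x_1,b_1),\dots,(\boldsymbol x_s,b_s)$, where $s\ge1$
>
> 1. Set $\boldsymbol w_1:=b_1\boldsymbol x_1$.
> 2. For $t=2,\dots,s$: if $f_{\boldsymbol w_{t-1}}(\boldsymbol x_t)\ne b_t$, set $\boldsymbol w_t:=\boldsymbol w_{t-1}-2\langle\boldsymbol w_{t-1},\boldsymbol x_t\rangle\boldsymbol x_t$. Otherwise set $\boldsymbol w_t:=\boldsymbol w_{t-1}$.
> 3. Return $\boldsymbol w_s$.

Throughout, $\boldsymbol w'$ denotes the successor of a hypothesis $\boldsymbol w$ after one example $\boldsymbol x$, whether or not $\boldsymbol x$ is a counterexample. Its angle to $\boldsymbol w^*$ is $\beta'$. The following facts are well known.

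**Proposition 1 (basic facts)** *All hypotheses are unit vectors, $\langle\boldsymbol w^*,\boldsymbol w_1\rangle\ge0$, and*

$$\cos\beta'=\cos\beta+\big(-2\langle\boldsymbol w,\boldsymbol x\rangle\langle\boldsymbol w^*,\boldsymbol x\rangle\big)_+. \tag{3}$$

**Proof** We have $\|\boldsymbol w_1\|=1$ and $\langle\boldsymbol w^*,\boldsymbol w_1\rangle=|\langle\boldsymbol w^*,\boldsymbol x_1\rangle|$. An update is a reflection, so it preserves the norm. It adds $-2\langle\boldsymbol w,\boldsymbol x\rangle\langle\boldsymbol w^*,\boldsymbol x\rangle$ to $\langle\boldsymbol w^*,\boldsymbol w\rangle=\cos\beta$. This quantity is nonnegative if $\boldsymbol x$ is a counterexample. Otherwise it is nonpositive and no update is made. ∎

## 4. Adaptive Perceptron – Analysis

We prove the main theorem of Schmalhofer (2020) in an explicit form.

**Theorem 2** *Let $n\ge2$ and $\epsilon,\delta\in(0,1]$. For every $s\ge1$,*

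$$\mathbb P\big[\operatorname{err}(\boldsymbol w_s)>\epsilon\big]\le\frac1{\epsilon^2}\Big(1-\frac\epsilon n\Big)^{s-1}.$$

*In particular, the output of* ADAPTIVEPERCEPTRON *has error at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$s\ge1+\frac n\epsilon\left(2\ln\frac1\epsilon+\ln\frac1\delta\right).$$

This is the bound $\Theta\big(\frac n\epsilon(\log\frac1\epsilon+\log\frac1\delta)\big)$. Indeed, for $\epsilon\le1/2$ the second summand absorbs the first and any rounding, while for $\epsilon>1/2$ the initial example already suffices by Proposition 1.

The proof rests on the following description of a step. In effect, the algorithm is offered a uniformly random angle. If this angle is smaller than the current one, the cosine moves a random fraction of the way toward the offered cosine.

**Lemma 3 (one step)** *Fix $\boldsymbol w\in S^{n-1}$ and a two-dimensional subspace $P$ containing $\boldsymbol w$ and $\boldsymbol w^*$. Let $\boldsymbol x$ be uniform on $S^{n-1}$, and let $R\in[0,1]$ be the squared length of its orthogonal projection onto $P$. Then $\mathbb E[R]=2/n$, and there is an angle $\psi$, uniform on $[0,\pi]$ and independent of $R$, such that*

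$$\cos\beta'=\cos\beta+R\,(\cos\psi-\cos\beta)_+. \tag{4}$$

### 4.1. Proof of Theorem 2 with Lemma 3

**Proof [Theorem 2]** Let $c:=\cos(\pi\epsilon/2)$ and define the potential

$$\Phi(\boldsymbol w):=(c-\cos\beta)_+.$$

Fix $\boldsymbol w$. By (4) we always have $\Phi(\boldsymbol w')\le\Phi(\boldsymbol w)$. The event $\psi\le\pi\epsilon/2$ has probability $\epsilon/2$ and is independent of $R$. On this event (4) gives $\cos\beta'\ge\cos\beta+R(c-\cos\beta)$, and hence $\Phi(\boldsymbol w')\le(1-R)\Phi(\boldsymbol w)$. Therefore

$$\mathbb E\big[\Phi(\boldsymbol w')\big]\le\Big(1-\frac\epsilon2\,\mathbb E[R]\Big)\Phi(\boldsymbol w)=\Big(1-\frac\epsilon n\Big)\Phi(\boldsymbol w).$$

Each example is independent of the preceding hypothesis, and $\Phi(\boldsymbol w_1)\le1$ by Proposition 1. So by induction $\mathbb E[\Phi(\boldsymbol w_s)]\le(1-\epsilon/n)^{s-1}$.

If $\operatorname{err}(\boldsymbol w_s)>\epsilon$, then by (1) and (2),

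$$\Phi(\boldsymbol w_s)\ge\cos\frac{\pi\epsilon}2-\cos\pi\epsilon=2\sin\frac{3\pi\epsilon}4\,\sin\frac{\pi\epsilon}4\ge2\cdot\frac{\epsilon}{\sqrt2}\cdot\frac{\epsilon}{\sqrt2}=\epsilon^2.$$

Markov's inequality gives the first claim. The second follows from $1-\epsilon/n\le e^{-\epsilon/n}$. ∎

### 4.2. Proof of Lemma 3

**Proof [Lemma 3]** Choose orthonormal coordinates whose first two axes span $P$. The $n$ squared coordinates of $\boldsymbol x$ have equal means and sum to one, so $\mathbb E[R]=2/n$.

The projection of $\boldsymbol x$ onto $P$ is almost surely nonzero. Write it as $\sqrt R\,\boldsymbol y$ with $\|\boldsymbol y\|=1$. Rotating the first two coordinates preserves both $R$ and the distribution of $\boldsymbol x$. Hence $\boldsymbol y$ is uniform on the unit circle of $P$ and independent of $R$.

The mirror image $\boldsymbol v:=\boldsymbol w-2\langle\boldsymbol w,\boldsymbol y\rangle\boldsymbol y$ is uniform on this circle too: if $\boldsymbol y$ has polar angle $\varphi$, measured from $\boldsymbol w$, then $\boldsymbol v$ has polar angle $\pi+2\varphi$. Thus the angle $\psi$ between $\boldsymbol v$ and $\boldsymbol w^*$ is uniform on $[0,\pi]$ and independent of $R$. Since $\boldsymbol w$ and $\boldsymbol w^*$ lie in $P$,

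$$-2\langle\boldsymbol w,\boldsymbol x\rangle\langle\boldsymbol w^*,\boldsymbol x\rangle=-2R\,\langle\boldsymbol w,\boldsymbol y\rangle\langle\boldsymbol w^*,\boldsymbol y\rangle=R\,\langle\boldsymbol w^*,\boldsymbol v-\boldsymbol w\rangle=R\,(\cos\psi-\cos\beta).$$

Inserting this into (3) gives (4). ∎

The proof of Theorem 2 is now complete.

### 4.3. Proof of the Optimal Bound with Lemma 3

A steeper potential removes the extra logarithmic factors.

**Theorem 4** *Let $n\ge2$ and $\epsilon,\delta\in(0,1]$. For every $s\ge1$,*

$$\mathbb P\big[\operatorname{err}(\boldsymbol w_s)>\epsilon\big]\le e^n\Big(1-\frac\epsilon{8\pi}\Big)^{s-1}.$$

*In particular, this probability is at most $\delta$ whenever $s\ge1+\frac{8\pi}\epsilon\big(n+\ln\frac1\delta\big)$.*

**Proof** We first show that $R\ge1/n$ with probability at least $1/2$. Represent $\boldsymbol x$ as a normalized standard Gaussian vector. Then $R=A/(A+B)$, where $A$ and $B$ are independent chi-squared variables with $2$ and $n-2$ degrees of freedom ($B=0$ if $n=2$). For $z\ge0$ we have $\mathbb P[A\ge z]=e^{-z/2}\ge1-z/2$. Conditioning on $B$ yields

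$$\mathbb P\Big[R\ge\frac1n\Big]=\mathbb P\Big[A\ge\frac B{n-1}\Big]\ge1-\frac{n-2}{2(n-1)}\ge\frac12. \tag{5}$$

Let $a:=\sin(\beta/2)$ and $a':=\sin(\beta'/2)$. By (1) and (2) we have $\operatorname{err}(\boldsymbol w)\le a\le1$. With $\cos z=1-2\sin^2(z/2)$, Equation (4) becomes

$$a'^2=a^2-R\,\big(a^2-\sin^2(\psi/2)\big)_+. \tag{6}$$

Define

$$\Psi(\boldsymbol w):=\begin{cases}e^{-n\epsilon/a}&\text{if }a>\epsilon,\\0&\text{otherwise.}\end{cases}$$

This is a nondecreasing function of $a$, so $\Psi(\boldsymbol w')\le\Psi(\boldsymbol w)$ always holds.

Fix $\boldsymbol w$ with $a>\epsilon$. By (5) and independence, the event that $\psi\le a$ and $R\ge1/n$ has probability at least $a/(2\pi)$. On this event $\sin(\psi/2)\le a/2$, so (6) gives

$$a'\le a\sqrt{1-\frac3{4n}}\le a\Big(1-\frac3{8n}\Big).$$

Thus $a'=0$ or $\frac1{a'}\ge\frac1a+\frac3{8na}$. In both cases

$$\Psi(\boldsymbol w')\le e^{-3\epsilon/(8a)}\,\Psi(\boldsymbol w)\le\Big(1-\frac\epsilon{4a}\Big)\Psi(\boldsymbol w),$$

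because $e^{-z}\le\frac1{1+z}\le1-\frac23z$ for $0\le z\le\frac12$. Taking expectations,

$$\mathbb E\big[\Psi(\boldsymbol w')\big]\le\Big(1-\frac a{2\pi}\cdot\frac\epsilon{4a}\Big)\Psi(\boldsymbol w)=\Big(1-\frac\epsilon{8\pi}\Big)\Psi(\boldsymbol w).$$

The resulting bound also holds for $a\le\epsilon$, where $\Psi(\boldsymbol w')=\Psi(\boldsymbol w)=0$. As $\Psi\le1$, induction gives $\mathbb E[\Psi(\boldsymbol w_s)]\le(1-\frac\epsilon{8\pi})^{s-1}$. Finally, $\operatorname{err}(\boldsymbol w_s)>\epsilon$ implies $\Psi(\boldsymbol w_s)\ge e^{-n}$, so Markov's inequality proves the theorem. ∎

## 5. Conclusions and Open Problems

Seen through its angle to the target, ADAPTIVEPERCEPTRON is random search on a circle, slowed down by a factor of mean $2/n$. This gives Schmalhofer's theorem in a few lines. It also shows that the algorithm learns in time $\mathcal O\big(\frac n\epsilon(n+\log\frac1\delta)\big)$ from a sample whose size matches the lower bound of Long (1995).

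Schmalhofer asked whether other learners, conservative or not, can do better. For small $\epsilon$ and $\delta$, Theorem 4 shows that they can save at most a constant factor in the number of examples.

We have not optimized the constant $8\pi$, and it would be interesting to determine the best one. Also, Lemma 3 relies on rotational symmetry to make $\psi$ uniform and independent of $R$. Does a weaker form of the lemma extend Theorem 4 to isotropic log-concave distributions, with the examples scaled to unit length?
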